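\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\trho}{\widetilde\rho}

\title{A Dichotomy for Prescribed Deviations:\\ the Converse of Bernstein's Theorem and Analytic Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which sequences occur as the distances from one vector to a chain of closed subspaces $Y_1\subset Y_2\subset\cdots$. The setting is a superreflexive space with an unconditional basis, such as $\ell_2$ or $L_p$ with $1<p<\infty$. We prove the converse of Bernstein's lethargy theorem: all decreasing null sequences occur for all equivalent norms if and only if $Y_{n+1}/Y_n$ is finite-dimensional for all large $n$. For every other chain, the theorem fails, even asymptotically, on an open dense set of norms. For these chains we also prove a universality theorem. Within a Cantor family of strictly decreasing sequences, the realizable ones can be made to form any prescribed analytic set by an arbitrarily small change of norm. The set of deviation sequences is therefore complete analytic for a dense set of norms, and no Borel condition describes it. The same holds for suitable chains in $C[0,1]$, $L_1$ and $\ell_1$ with their usual norms. When all steps are infinite-dimensional, a generic norm admits no vector whose errors follow a power law. The proofs make best approximation simulate the backward orbits of an arbitrary countable dynamical system.
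\end{abstract}

\section{Introduction}

Approximation theory usually starts from a target and estimates its errors. The inverse problem starts from the errors. Given closed subspaces $Y_1\subsetneq Y_2\subsetneq\cdots$ of a Banach space and numbers $d_n\downarrow0$, it asks for a vector $x$ with
\begin{equation}\label{eq:problem}
\operatorname{dist}(x,Y_n)=d_n\qquad\text{for all }n.
\end{equation}
A solution exists when the subspaces are finite-dimensional, and also when the norm is Euclidean. Bernstein's problem asks what happens without these hypotheses. It has a \emph{geometric} part, which is to find the chains that admit every profile. It also has a \emph{descriptive} part, which is to describe the profiles that a given chain admits.

Our main results address both parts, in all superreflexive spaces with an unconditional basis. A chain admits every profile in every equivalent norm exactly when its steps $Y_{n+1}/Y_n$ are eventually finite-dimensional. For any other chain, the norms that admit every profile are nowhere dense. For a dense set of norms the admissible profiles then form a complete analytic set. In particular, Bernstein's problem has a negative answer for uniformly convex norms arbitrarily close to the Euclidean one.

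Completeness says much more than the existence of an unattainable profile. A condition on $(d_n)$ built from countably many sums, limits and inequalities defines a Borel set. No such condition can be necessary and sufficient for \eqref{eq:problem} in our examples, even if it is tailored to the particular norm and chain.

The method comes from dynamics. A finite part of \eqref{eq:problem} is solved backward, by lifting a coset of $Y_{n+1}$ to a coset of $Y_n$. A full solution is an infinite backward orbit of these lifts. We perturb the norm so that an almost shortest lift must read a state stored at a deeper level, apply a prescribed map, and store the result. Solving \eqref{eq:problem} then amounts to finding an infinite branch of a tree.

Section~\ref{sec:prior} reviews earlier work. Section~\ref{sec:theory} states the main results and describes the construction, and Section~\ref{sec:examples} gives applications. Full proofs of the results of Section~\ref{sec:theory} are in Appendix~\ref{app}.

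\section{Relation to prior work}\label{sec:prior}

Our starting point is the controlled-deviation principle of Puig de Dios \cite{Puig}, which is motivated by lethargy theory. It realizes a feasible finite deviation profile in Hilbert space by solving one scalar distance equation at each step. We ask whether prescribed deviations survive an infinite horizon and a perturbation of the norm.

Bernstein \cite{Bernstein} solved \eqref{eq:problem} for polynomials. His argument gives a solution for every nonincreasing null sequence and every strictly increasing chain of finite-dimensional subspaces of a Banach space \cite{Timan}. Tyuremskikh \cite{Tyuremskikh} treated arbitrary chains in Hilbert space. Nikol'skii \cite{Nikolskii} showed that solvability for all chains and all nonincreasing null sequences forces reflexivity. In general spaces, Borodin \cite{Borodin} obtained a solution when $d_n>\sum_{k>n}d_k$, and Konyagin \cite{Konyagin} obtained $d_n\le\operatorname{dist}(x,Y_n)\le8d_n$ without that restriction. Refinements appear in \cite{AksoyPeng,Skvortsov}. The general problem is recorded as unsolved in \cite{AksoyThiong}; see also \cite{AksoyPeng25}.

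The obstruction used below is inspired by Kakutani's fixed-point-free map of the Hilbert ball \cite{Kakutani} and by the Lipschitz maps without approximate fixed points of Lin and Sternfeld \cite{LS}. Renorming by adjoining vectors to a ball is a standard device. Kaufman's non-Borel sets of norm-attaining functionals \cite{Kaufman} are an earlier example of descriptive complexity produced by renorming. To store states in arbitrary steps of a chain we use theorems of Johnson and Zheng \cite{JZ} and of Odell and Schlumprecht \cite{OS}.

\section{Our Orbit-Based Theory of Deviations}\label{sec:theory}

This section states the two main theorems and then develops the mechanism behind them: state storage, a dynamics that tolerates errors, and a norm that enforces this dynamics.

\paragraph{Standing notation.}
Let $X$ be a real Banach space with an unconditional basis. We assume that $X$ is superreflexive, that is, it has an equivalent uniformly convex norm. The set $\mathcal N$ of equivalent norms on $X$ is complete for the metric $\sup_{x\ne0}|\log(N(x)/N'(x))|$. Fix closed subspaces $Y_1\subsetneq Y_2\subsetneq\cdots$, whose union need not be dense. For $N\in\mathcal N$ put
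\[
\rho_n^N(x):=\inf_{y\in Y_n}N(x-y),\qquad
\mathcal D(N):=\{(\rho_n^N(x))_{n\ge1}:x\in X\}\subset\mathbb R^{\N}.
\]
The chain is \emph{thick} if infinitely many steps $Y_{n+1}/Y_n$ are infinite-dimensional, and \emph{thin} otherwise.

A subset of a Polish space is \emph{analytic} if it is a continuous image of a Polish space. Thus $\mathcal D(N)$ is always analytic. An analytic set is \emph{complete} if every analytic subset of $\{0,1\}^{\N}$ is its preimage under a continuous map. Complete analytic subsets of $\{0,1\}^{\N}$ exist, and no complete analytic set is Borel \cite{Kechris}.

\subsection{The dichotomy and universality}

\begin{theorem}[Converse of Bernstein's theorem]\label{thm:dichotomy}
\leavevmode
\begin{enumerate}
\item[(i)] If the chain is thin, then $\mathcal D(N)$ contains every nonincreasing null sequence, for every $N\in\mathcal N$.
\item[(ii)] If the chain is thick, there are a strictly decreasing null sequence $(d_n)$ and an open dense set $\mathcal O\subset\mathcal N$ such that
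\begin{equation}\label{eq:fail}
\inf_{x\in X}\ \limsup_{n\to\infty}\Bigl|\frac{\rho_n^N(x)}{d_n}-1\Bigr|>0
\qquad\text{for every }N\in\mathcal O.
\end{equation}
\end{enumerate}
\end{theorem}

Part (i) follows readily from the classical theorem, and the content lies in (ii). The next result determines how complicated the failure can be.

\begin{theorem}[Analytic universality]\label{thm:universal}
Let the chain be thick and let $\mathcal U\subset\mathcal N$ be nonempty and open. There is a continuous injection $\alpha\mapsto d^\alpha$ of $\{0,1\}^{\N}$ into the strictly decreasing null sequences with the following property. A set $A\subset\{0,1\}^{\N}$ has the form
\[
A=\{\alpha:d^\alpha\in\mathcal D(N)\}\qquad\text{for some }N\in\mathcal U
\]
if and only if $A$ is analytic. In particular, $\mathcal D(N)$ is complete analytic for a dense set of norms $N$.
\end{theorem}

\subsection{Storing states in the steps of the chain}

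Uniformly convex norms are dense in $\mathcal N$: if $N_0$ is one, so is $(N^2+tN_0^2)^{1/2}$ for all $N\in\mathcal N$ and $t>0$. Fix a uniformly convex norm $\|\cdot\|$, with unit sphere $S_X$, unit ball $B_X$, deviations $\rho_n$, and modulus
\[
\delta(t):=\inf\{1-\tfrac12\|u+v\|:u,v\in B_X,\ \|u-v\|\ge t\}.
\]
Let $L_nx$ be the unique shortest vector in $x+Y_n$. Fix indices $a_1<b_1<a_2<b_2<\cdots$ such that every space
\[
V_k:=Y_{b_k}/Y_{a_k}
\]
is infinite-dimensional. A \emph{state} is an element of the set $\Delta$ of probability vectors on $\N_0=\{0,1,\dots\}$, equipped with the $\ell_1$ metric. We write $\mathbf e_s$ for the point mass at $s$.

\begin{lemma}[Encoders and decoders]\label{lem:codes}
There are maps $E_k:S_X\times\Delta\to V_k$ and $R_k:V_k\to\Delta$ such that $\|E_k(z,\mu)\|\le1$ and
\[
E_k(-z,\mu)=-E_k(z,\mu),\qquad R_k(-v)=R_k(v),\qquad R_k(E_k(z,\mu))=\mu.
\]
These maps are uniformly continuous on bounded sets, with moduli independent of $k$.
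\end{lemma}

The proof is in Subsection~\ref{app:codes}. In Hilbert space one may think of $E_k(z,\mu)$ as $z\otimes\sqrt\mu$. The factor $z$ makes the code odd, which is needed because a unit ball is symmetric.

\subsection{A dynamics that tolerates errors}

Let $\psi:[0,1]\to[0,1]$ equal $0$ on $[0,0.5]$, equal $1$ on $[0.6,1]$, and be affine in between. Let $H(\mu)$ be the law of $1+\max(\xi_1,\dots,\xi_8)$, where the $\xi_i$ are independent with law $\mu$. For $\varphi:\N_0\to\N_0$ define $\Gamma_\varphi:\Delta\to\Delta$ by
\[
\Gamma_\varphi(\mu):=\sum_s\psi(\mu(s))\,\mathbf e_{\varphi(s)}
+\Bigl(1-\sum_s\psi(\mu(s))\Bigr)H(\mu).
\]
Each sum has at most one nonzero term. Since $\psi$ is $10$-Lipschitz and $H$ is $8$-Lipschitz, $\Gamma_\varphi$ is $28$-Lipschitz.

\begin{lemma}[Shadowing of backward orbits]\label{lem:shadow}
Suppose that $\|\mu_k-\Gamma_{\varphi_k}(\mu_{k+1})\|_1\le0.01$ for all $k\ge k_0$. Then there are $s_k\in\N_0$ with $s_k=\varphi_k(s_{k+1})$ for all $k\ge k_0$.
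\end{lemma}

\begin{proof}
Call $\mu$ concentrated at $s$ if $\mu(s)\ge0.7$. If $\mu_{k+1}$ is concentrated at $s$, then $\Gamma_{\varphi_k}(\mu_{k+1})=\mathbf e_{\varphi_k(s)}$, so $\mu_k$ is concentrated at $\varphi_k(s)$. If infinitely many $\mu_k$ are concentrated, then all are, and the conclusion follows.

Otherwise $\mu_k$ is not concentrated for any large $k$. For such $k$ the coefficient of $H(\mu_{k+1})$ in $\Gamma_{\varphi_k}(\mu_{k+1})$ is at least $0.29$. Put $j_k:=\max\{j\in\N_0:\mu_k([j,\infty))\ge0.1\}$. Then
\[
\mu_k([j_{k+1}+1,\infty))\ge0.29\,(1-0.9^8)-0.01>0.1.
\]
Hence $j_k>j_{k+1}$ for all large $k$, which is impossible in $\N_0$.
\end{proof}

\subsection{A norm that enforces the dynamics}

Fix $0<\tau\le\min\{0.1,\delta(1/2)\}$. If $\rho_{b_k}(x)>0$, the \emph{$k$th state of $x$} is
\[
\mu_k(x):=R_k\Bigl(\frac{x-L_{b_k}x}{\tau\rho_{b_k}(x)}+Y_{a_k}\Bigr).
\]
It depends only on $x+Y_{a_k}$, and it is unchanged when $x$ is multiplied by a nonzero scalar.

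A \emph{program} consists of numbers $\kappa_k\in(0,1/8]$ and maps $\varphi_k^0,\varphi_k^1:\N_0\to\N_0$, for $k\ge1$. Put
\[
Z_k:=\{z\in X:\ \|z\|=\rho_{b_k}(z)=1,\ \ \rho_{a_{k+1}}(z)\le\tfrac12,\ \ \rho_{b_{k+1}}(z)>0\}.
\]
For $z\in Z_k$, let $\theta$ be the point of $[0,1]$ nearest to $\rho_{b_{k+1}}(z)/\kappa_k-1$, and set
\[
\nu_k(z):=(1-\theta)\,\Gamma_{\varphi_k^0}(\mu_{k+1}(z))+\theta\,\Gamma_{\varphi_k^1}(\mu_{k+1}(z)).
\]
Thus a drop by the factor $\kappa_k$ selects $\varphi_k^0$, and a drop by the factor $2\kappa_k$ selects $\varphi_k^1$. Let $w_k(z)\in Y_{b_k}$ be the shortest representative of $E_k(z,\nu_k(z))$. Then $w_k$ is odd and $\|w_k(z)\|\le1$.

\begin{definition}[The programmed norm]
The norm $|\cdot|$ is the one whose unit ball $B$ is the closed convex hull of
\begin{equation}\label{eq:generators}
(1-\tau)B_X\ \cup\ \bigcup_{k\ge1}\{z+\tau w_k(z):z\in Z_k\}.
\end{equation}
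Its deviations are denoted by $\trho_n$.
\end{definition}

The set $B$ is symmetric and lies between $(1-\tau)B_X$ and $(1+\tau)B_X$. Therefore
\begin{equation}\label{eq:close}
(1-\tau)|x|\le\|x\|\le(1+\tau)|x|,\qquad
(1-\tau)\trho_n\le\rho_n\le(1+\tau)\trho_n.
\end{equation}

\begin{lemma}[Rigidity of almost shortest lifts]\label{lem:rigid}
Every $y\in Z_k$ satisfies $\trho_{b_k}(y)=1$. Moreover, for $\kappa\in(0,1/8]$ and $\gamma>0$ there is $\eta(\kappa,\gamma)\in(0,0.1]$, independent of $k$ and of the program, with the following property. Suppose that $\kappa_k=\kappa$ and
\[
y\in Z_k,\qquad \rho_{b_{k+1}}(y)\ge\kappa,\qquad
x\in y+Y_{b_k},\qquad \trho_{a_k}(x)\le1+\eta(\kappa,\gamma).
\]
Then
\[
\rho_{a_k}\bigl(x-y-\tau w_k(y)\bigr)\le\gamma,
\qquad \|\mu_k(x)-\nu_k(y)\|_1\le0.01.
\]
\end{lemma}

\begin{proof}[Proof sketch]
Take a functional that vanishes on $Y_{b_k}$ and norms $y$. By uniform convexity, the only vectors in \eqref{eq:generators} on which it is close to $1$ are the vectors $z+\tau w_k(z)$ with $z$ close to $y$. An almost shortest lift is essentially an average of these. See Subsection~\ref{app:rigid}.
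\end{proof}

\paragraph{From rigidity to exclusion.}
The map $s\mapsto s+1$ has no infinite backward orbit. Using it at every stage gives the following result, proved in Subsection~\ref{app:exclusion}.

\begin{proposition}[Robust exclusion]\label{prop:exclusion}
For each $\kappa\in(0,1/16]$ there is an open dense set $\mathcal O\subset\mathcal N$ with the following property. For every $N\in\mathcal O$ there is $\eta>0$ such that no $x\in X$ satisfies, for all large $k$,
\begin{equation}\label{eq:pattern}
0<\rho^N_{a_k}(x)\le(1+\eta)\rho^N_{b_k}(x),\qquad
2\kappa\le\frac{\rho^N_{b_{k+1}}(x)}{\rho^N_{b_k}(x)}\le\frac18.
\end{equation}
\end{proposition}

\subsection{Exact realization along an orbit}

Universality also requires the reverse implication: a backward orbit must produce an exact solution of \eqref{eq:problem}. We use the following elementary finite-horizon statement, proved in Subsection~\ref{app:lift}.

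\begin{lemma}[Finite lifting]\label{lem:lift}
Let $N\in\mathcal N$, let $d_1\ge\dots\ge d_m$, and suppose that $\rho_m^N(x')=d_m$.
\begin{enumerate}
\item[(a)] Some $x''\in x'+Y_m$ satisfies $\rho_n^N(x'')=d_n$ for all $n\le m$.
\item[(b)] Suppose that $d_1\le2$ and $d_n-d_{n+1}\ge g>0$ for $n<m$. For every $\varepsilon>0$ there is $\gamma=\gamma(\varepsilon,m,g)>0$ with this property. If $\rho_n^N(x)=d_n$ for $n\le m$ and $\rho_m^N(x-x')\le\gamma$, then $x''$ can be chosen with $N(x''-x)\le\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch for Theorem~\ref{thm:universal}]
Write $A$ as the projection of the set of branches of a tree. The drops of $d^\alpha$ repeat each digit of $\alpha$ infinitely often. The program checks a node against the current digit and then passes to its parent. A failed check starts a counter that increases at each later step. A backward orbit then exists exactly when $\alpha\in A$. Rigidity and shadowing turn a solution into an orbit. Conversely, when $\kappa_k$ decreases fast enough, finite solutions that follow a given orbit can be chosen to converge. See Subsection~\ref{app:universal}.
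\end{proof}

\section{Applications}\label{sec:examples}

We apply the theory to familiar rates and then to familiar norms.

\subsection{Familiar rates}

\begin{corollary}[Generic absence of power laws]\label{cor:rates}
Suppose that every step of the chain is infinite-dimensional.
\begin{enumerate}
\item[(i)] If $0<d_n\downarrow0$ and $d_{n+1}/d_n\to1$, then \eqref{eq:fail} holds on an open dense set of norms.
\item[(ii)] For all $N$ in a dense $G_\delta$ subset of $\mathcal N$, no $x\in X$ satisfies $\rho_n^N(x)\sim c\,n^{-s}(\log n)^t$ for any $c,s>0$ and $t\in\mathbb R$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $b_k=a_k+1$. For (i), let $a_1=1$ and let $a_{k+1}$ be the first $n>b_k$ with $d_n\le d_{b_k}/16$. Then $d_{a_k}/d_{b_k}\to1$ and $d_{b_{k+1}}/d_{b_k}\to1/16$. A vector with sufficiently small upper limit in \eqref{eq:fail} would satisfy \eqref{eq:pattern} with $\kappa=1/64$, contrary to Proposition~\ref{prop:exclusion}.

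For (ii), fix $M\in\N$ and take $a_k=16^{Mk}$ and $\kappa=16^{-M^2}/4$. If $1/M\le s\le M$, the stated asymptotics imply \eqref{eq:pattern} for every $\eta>0$ and all large $k$. They are therefore excluded on an open dense set. Intersect these sets over $M$ and apply Baire's theorem.
\end{proof}

\subsection{Familiar norms}

\begin{corollary}[Classical spaces]
Each of $C[0,1]$, $L_1[0,1]$ and $\ell_1$, with its usual norm, has a chain whose set of deviation sequences is complete analytic. Moreover, every real Banach space containing an isomorphic copy of $\ell_1$ has a chain $(Y_n')$ such that no vector $x$ satisfies $\operatorname{dist}(x,Y_n')\sim1/n$.
\end{corollary}

\begin{proof}
Two operations preserve the set of null deviation sequences. The first is enlarging the ambient space, since a vector with null deviations lies in the closure of the union of the chain. The second is pulling the chain back by a metric quotient map $Q$, since $\operatorname{dist}(x,Q^{-1}Y_n)=\operatorname{dist}(Qx,Y_n)$.

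Every separable Banach space is a metric quotient of $\ell_1$, and $\ell_1$ embeds isometrically in $C[0,1]$ and $L_1[0,1]$. The first assertion thus follows from Theorem~\ref{thm:universal}, with $X=\ell_2$ and $A$ complete.

For the second, take a norm $N$ on $\ell_2$ in the open set of Corollary~\ref{cor:rates}(i) for $d_n=1/n$, and a metric quotient map $\ell_1\to(\ell_2,N)$. By James's theorem \cite{James}, the given space contains $(1+\varepsilon)$-isomorphic copies of $\ell_1$ for every $\varepsilon>0$. For small $\varepsilon$, the quotient norm induced on $\ell_2$ by such a copy still lies in that open set.
\end{proof}

\paragraph{Scope.}
The unconditional basis is used for Lemma~\ref{lem:codes}, and otherwise only for separability. We do not know whether the dichotomy holds in every superreflexive space. The theorems concern dense sets of norms, so they do not decide the behavior of one specified uniformly convex norm.

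\appendix
\section{Proofs}\label{app}

\subsection{Encoders and decoders}\label{app:codes}

We first record a standard continuity property. Let $z=L_nx$ and $z'=L_nx'$, and put $r=\max(\|z\|,\|z'\|)$ and $h=\rho_n(x-x')$. Then $\|z+z'\|\ge\rho_n(x+x')\ge2r-h$, so for $r>0$,
\begin{equation}\label{eq:nearest}
r\,\delta(\|z-z'\|/r)\le h/2.
\end{equation}
Also $\|z-z'\|\le2r$. Hence $\|z-z'\|\to0$ as $h\to0$, uniformly for bounded $r$, at a rate determined by $\delta$. In particular, nearest-point maps onto closed subspaces have a common modulus of continuity on each bounded set. The same holds in the spaces $V_k$, whose moduli of convexity are at least $\delta$.

We use three published facts.
\begin{enumerate}
\item[(F1)] Every quotient of a reflexive space with an unconditional basis embeds isomorphically in a space with an unconditional basis \cite{JZ}.
\item[(F2)] A superreflexive space with an unconditional basis has an equivalent uniformly convex and uniformly smooth norm in which the basis is $1$-unconditional \cite[Vol.~II, Sections 1.d and 1.f]{LT}.
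\item[(F3)] For such a norm, let $u^*$ denote the norming functional of a unit vector $u$. The coordinatewise map $\Phi(u)=(|u_i^*|u_i)_i$ is a uniform homeomorphism of the unit sphere onto that of $\ell_1$ \cite[Section 2]{OS}.
\end{enumerate}
The map $\Phi$ is odd. It also preserves supports. Indeed, if $u_i\ne0=u_i^*$, deleting the $i$th coordinate of $u$ would give a second unit vector normed by $u^*$, contrary to strict convexity.

\paragraph{Proof of Lemma~\ref{lem:codes}.}
The space $(\sum_kV_k)_{\ell_2}$ is a subspace of a quotient of $\ell_2(X)$. It is therefore superreflexive, and by (F1) it embeds in a space with an unconditional basis. By the gliding-hump argument, the image of each $V_k$ contains a sequence $2$-equivalent to a block basis. So each $V_k$ contains a $C$-unconditional basic sequence, with $C$ independent of $k$. Let $U_k$ be its closed span.

The superreflexive space $U=(\sum_kU_k)_{\ell_2}$ has an unconditional basis. Apply (F2) and (F3) to obtain a norm $\|\cdot\|_U$ and a map $\Phi$. Since $\Phi$ preserves supports, it restricts to odd homeomorphisms $\Phi_k$ from the $\|\cdot\|_U$-sphere of $U_k$ onto the sphere of $\ell_1(\N\times\N_0)$, after relabeling coordinates. The maps $\Phi_k$ and $\Phi_k^{-1}$ have a common modulus of continuity.

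Apply (F2) and (F3) also to $X$, and compose with radial projection. This gives an odd uniformly continuous map $J:S_X\to S_{\ell_1}$. Choose $c>0$ with $c\|u\|\le\|u\|_U$ on $U$, and put
\[
E_k(z,\mu):=c\,\Phi_k^{-1}\bigl((J(z)_i\,\mu(j))_{i,j}\bigr).
\]
For $v\in V_k$, let $cu$ be the point of $U_k$ nearest to $v$. Put $\xi:=\min(1,\|u\|_U)\,\Phi_k(u/\|u\|_U)$, with $\xi=0$ when $u=0$, and define
\[
R_k(v):=\Bigl(\sum_i|\xi_{ij}|\Bigr)_{j\in\N_0}+(1-\|\xi\|_1)\,\mathbf e_0.
\]
The norm bound and the three identities follow directly. The map $u\mapsto\xi$ is uniformly continuous, because $\|\xi\|_1\le\|u\|_U$ and radial projection is Lipschitz away from $0$. Together with \eqref{eq:nearest}, this gives the continuity assertions, uniformly in $k$. \hfill$\blacksquare$

\subsection{Rigidity}\label{app:rigid}

\paragraph{Proof of Lemma~\ref{lem:rigid}.}
\emph{Step 1: A supporting functional.}
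Let $y\in Z_k$. Choose a functional $f$ with $\|f\|=f(y)=1$ that vanishes on $Y_{b_k}$. For $z\in S_X$,
\[
f(z)\le\|z+y\|-1\le1-2\delta(\|z-y\|).
\]
Call the elements of \eqref{eq:generators} generators. On $(1-\tau)B_X$ we have $f\le1-\tau$. For $g=z+\tau w_j(z)$ with $z\in Z_j$ there are three cases.
\begin{itemize}
\item If $j<k$, then $f(g)=f(z)\le\rho_{b_k}(z)\le\rho_{a_{j+1}}(z)\le1/2$.
\item If $j>k$, then $\rho_{a_{k+1}}(z)=1$ while $\rho_{a_{k+1}}(y)\le1/2$. Thus $\|z-y\|\ge1/2$, and $f(g)\le1-2\delta(1/2)+\tau\le1-\tau$.
\item If $j=k$, then $f(g)=f(z)\le1-2\delta(\|z-y\|)$.
\end{itemize}
Hence $f\le1$ on $B$, which gives $\trho_{b_k}(y)\ge1$. Equality holds because $y+\tau w_k(y)\in B$.

\medskip\noindent
\emph{Step 2: Concentration on nearby generators.}
Fix $0<h\le\kappa/2$ and put $\eta:=\frac h4\min\{\tau,2\delta(h)\}$. Suppose that $x\in y+Y_{b_k}$ and $\trho_{a_k}(x)\le1+\eta$. The coset $x+Y_{a_k}$ meets $(1+2\eta)B$, and $B\subset1.1B_X$. So there is a finite convex combination $p=\sum_i\lambda_ig_i$ of generators with $\rho_{a_k}(x-p)\le4\eta$. Since $f(x)=1$,
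\[
\sum_i\lambda_i(1-f(g_i))\le4\eta.
\]
Call $g_i$ good if it equals $z+\tau w_k(z)$ with $z\in Z_k$ and $\|z-y\|\le h$. By Step 1, all terms of the last sum are nonnegative, and $1-f(g_i)\ge\min\{\tau,2\delta(h)\}$ when $g_i$ is not good. The generators that are not good therefore have total weight at most $h$.

\medskip\noindent
\emph{Step 3: Comparison of the codes.}
Assume that $\rho_{b_{k+1}}(y)\ge\kappa=\kappa_k$. For $z$ as in Step 2,
\[
|\rho_{b_{k+1}}(z)-\rho_{b_{k+1}}(y)|\le h,\qquad \rho_{b_{k+1}}(z)\ge\kappa/2.
\]
The arguments of $R_{k+1}$ in $\mu_{k+1}(z)$ and $\mu_{k+1}(y)$ have norm at most $4/(\tau\kappa)$. By \eqref{eq:nearest}, their difference tends to $0$ uniformly as $h\to0$. The corresponding values of $\theta$ differ by at most $h/\kappa$. Lemma~\ref{lem:codes} and the Lipschitz bound for $\Gamma_\varphi$ now give
\[
\rho_{a_k}(w_k(z)-w_k(y))\le\omega_\kappa(h),
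\]
where $\omega_\kappa(h)\to0$ as $h\to0$, and $\omega_\kappa$ depends neither on $k$ nor on the program.

Any two generators are at distance at most $3$. Consequently,
\[
\rho_{a_k}\bigl(x-y-\tau w_k(y)\bigr)
\le4\eta+3h+h+\tau\omega_\kappa(h)\le5h+\tau\omega_\kappa(h).
\]
Finally, $L_{b_k}x=y$ and $\rho_{b_k}(x)=1$, so
\[
\mu_k(x)=R_k\bigl(\tau^{-1}(x-y)+Y_{a_k}\bigr),\qquad
\nu_k(y)=R_k\bigl(w_k(y)+Y_{a_k}\bigr).
\]
Both conclusions follow by taking $h$ small enough. \hfill$\blacksquare$

\paragraph{Reading states from a deviation profile.}
Let $\eta_k=\eta(\kappa_k,\gamma_k)$ for some $\gamma_k>0$. Suppose that, for all $k\ge k_0$,
\begin{equation}\label{eq:profile}
0<\trho_{a_k}(x)\le(1+\eta_k)\trho_{b_k}(x),\qquad
\kappa_k\le r_k:=\frac{\trho_{b_{k+1}}(x)}{\trho_{b_k}(x)}\le\frac14.
\end{equation}
By \eqref{eq:close},
\[
\frac{\rho_{a_{k+1}}(x)}{\rho_{b_k}(x)}\le\frac{1.1^2}{4\cdot0.9}<\frac12.
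\]
Thus $y_k:=L_{b_k}x/\rho_{b_k}(x)$ lies in $Z_k$. The first assertion of Lemma~\ref{lem:rigid} gives $\trho_{b_k}(x)=\rho_{b_k}(x)$ for all $k\ge k_0$. Applying the second to $x/\rho_{b_k}(x)$, we obtain, for $k\ge k_0$,
\begin{equation}\label{eq:read}
\rho_{b_{k+1}}(y_k)=r_k,\qquad \mu_{k+1}(y_k)=\mu_{k+1}(x),\qquad
\|\mu_k(x)-\nu_k(y_k)\|_1\le0.01.
\end{equation}

\subsection{Finite lifting}\label{app:lift}

\paragraph{Proof of Lemma~\ref{lem:lift}.}
We use induction on $m$. By reflexivity, all distances to closed subspaces are attained, and this settles $m=1$. For $m>1$, let $u$ be an $N$-shortest vector in $x'+Y_m$. Then $\rho_{m-1}^N(u)=d_m$.

For (a), take $v\in Y_m\setminus Y_{m-1}$. By continuity, some $t\ge0$ satisfies $\rho_{m-1}^N(u+tv)=d_{m-1}$. Apply the induction hypothesis to $u+tv$.

For (b), assume $\gamma\le g/2$ and choose $u'\in x'+Y_m$ with $N(u'-x)\le\gamma$. The convex function $F(t):=\rho_{m-1}^N(u+t(u'-u))$ satisfies $F(0)=d_m$ and $|F(1)-d_{m-1}|\le\gamma$. With $\sigma:=2\gamma/g$, convexity gives
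\[
F(1-\sigma)\le d_{m-1}+\gamma-\sigma g\le d_{m-1},\qquad
F(1+\sigma)\ge d_{m-1}-\gamma+\sigma(g-\gamma)\ge d_{m-1}.
\]
So $F(t)=d_{m-1}$ for some $t$ with $|t-1|\le\sigma$. The vector $u'':=u+t(u'-u)$ lies in $x'+Y_m$. Since $\rho_{m-1}^N(u'-u)\le d_{m-1}+\gamma+d_m\le4$, we have $\rho_{m-1}^N(u''-x)\le\gamma(1+8/g)$. For small $\gamma$, the induction hypothesis applies to $u''$. \hfill$\blacksquare$

\subsection{Exclusion and the dichotomy}\label{app:exclusion}

\paragraph{Proof of Proposition~\ref{prop:exclusion}.}
Use the program $\kappa_k=\kappa$ and $\varphi_k^0(s)=\varphi_k^1(s)=s+1$. Put $\eta_k=\eta_*:=\eta(\kappa,1)$. If some $x$ satisfied \eqref{eq:profile}, then \eqref{eq:read} and Lemma~\ref{lem:shadow} would give $s_k\in\N_0$ with $s_k=s_{k+1}+1$ for all large $k$. This is impossible.

Choose $\beta>0$ with $e^{2\beta}(1+\eta_*/2)\le1+\eta_*$. If $N$ is within distance $\beta$ of $|\cdot|$, ratios of deviations in the two norms differ by a factor at most $e^{2\beta}\le2$. Hence \eqref{eq:pattern} with $\eta=\eta_*/2$ implies \eqref{eq:profile}. So every norm in this open ball has the required property.

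By \eqref{eq:close} and the density of uniformly convex norms, the centers of such balls are dense in $\mathcal N$. Let $\mathcal O$ be their union. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{thm:dichotomy}.}
(i) Choose $m$ such that $Y_n/Y_m$ is finite-dimensional for all $n>m$. The classical theorem \cite{Bernstein,Timan}, applied in $X/Y_m$, realizes the prescribed deviations for $n>m$. Lemma~\ref{lem:lift}(a) supplies the remaining ones.

(ii) By thickness we may choose the indices so that $a_1=1$ and $a_{k+1}=b_k+1$. Put $d_n:=16^{-k}(1+1/n)$ for $a_k\le n\le b_k$. This sequence decreases strictly to $0$, and
\[
d_{a_k}/d_{b_k}\to1,\qquad d_{b_{k+1}}/d_{b_k}\to1/16.
\]
Take $\mathcal O$ from Proposition~\ref{prop:exclusion} with $\kappa=1/64$. Let $N\in\mathcal O$, with constant $\eta$, which we may assume is at most $0.1$. A vector whose upper limit in \eqref{eq:fail} is less than $\eta/4$ satisfies \eqref{eq:pattern} for all large $k$. There is no such vector. \hfill$\blacksquare$

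\subsection{Analytic universality}\label{app:universal}

\paragraph{Proof of Theorem~\ref{thm:universal}.}
A continuous preimage of the analytic set $\mathcal D(N)$ is analytic, so it suffices to construct the family and represent every analytic set.

Choose a uniformly convex norm in $\mathcal U$, and take $\tau$ so small that every programmed norm lies in $\mathcal U$. Choose the indices with $a_1=1$ and $a_{k+1}=b_k+1$. Fix a map $\iota:\N\to\N$ with $\iota(k)\le k$ that takes each value infinitely often.

\medskip\noindent
\emph{Step 1: The Cantor family.}
For parameters $\kappa_k\le1/8$ and $\eta_k\le0.1$ to be chosen, and for $\alpha\in\{0,1\}^{\N}$, put
\[
r_k:=(1+\alpha_{\iota(k)})\kappa_k,\qquad c_1:=1,\qquad c_{k+1}:=r_kc_k,
\]
\[
d_n^\alpha:=c_k\Bigl(1+\eta_k\frac{b_k-n}{b_k-a_k}\Bigr),\qquad a_k\le n\le b_k.
\]
These sequences decrease strictly to $0$. The map $\alpha\mapsto d^\alpha$ is continuous and injective.

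We choose the parameters recursively. Suppose that $\kappa_j$ and $\eta_j$ are fixed for $j<k$. The gaps $d_n^\alpha-d_{n+1}^\alpha$ with $n<a_k$ then have a positive lower bound, independent of $\alpha$ and of all later choices. In particular, the last of these gaps is at least $c_{k-1}/2$. Make the following choices in order.
\begin{enumerate}
\item[(P1)] Choose $\gamma_k>0$ such that Lemma~\ref{lem:lift}(b) holds with $m=a_k$, $\varepsilon=2^{-k}$ and tolerance $4\gamma_k$.
\item[(P2)] Choose $\kappa_k\in(0,1/8]$ so small that, for all $\mu\in\Delta$,
\[
\|y-y'\|+\|E_k(y,\mu)-E_k(y',\mu)\|\le\gamma_k
\]
whenever $y,y'$ are unit vectors fixed by $L_{b_k}$ and $\rho_{b_k}(y-y')\le12\kappa_k$. This is possible by \eqref{eq:nearest} and Lemma~\ref{lem:codes}.
\item[(P3)] Put $\eta_k:=\eta(\kappa_k,\gamma_k)$.
\end{enumerate}
None of these choices depends on the maps $\varphi_k^i$.

\medskip\noindent
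\emph{Step 2: The program.}
Let $A$ be analytic. By the tree representation \cite[Section 25]{Kechris}, there is a tree $T$ on $\{0,1\}\times\N$ such that
\[
\alpha\in A\iff\text{some }\beta\in\N^{\N}\text{ satisfies }(\alpha|k,\beta|k)\in T\text{ for all }k.
\]
Identify $\N_0$ with the disjoint union of $T$ and a set of counters $\bar0,\bar1,\dots$. For $i\in\{0,1\}$, define $\varphi_k^i$ as follows.
\begin{itemize}
\item A node $(\sigma,t)\in T$ of length $k+1$ with $\sigma_{\iota(k)}=i$ is sent to $(\sigma|k,t|k)$.
\item Every other node is sent to $\bar0$.
\item The counter $\bar\jmath$ is sent to $\overline{j+1}$.
\end{itemize}
We claim that $\alpha\in A$ if and only if there is a sequence $(s_k)$ with
\begin{equation}\label{eq:orbit}
s_k=\varphi_k^{\alpha_{\iota(k)}}(s_{k+1})\qquad\text{for all }k\ge1.
\end{equation}
A branch over $\alpha$ gives such a sequence. Conversely, the terms in \eqref{eq:orbit} cannot all be counters, since their values would decrease forever. If $s_k$ is a node, then $s_{k+1}$ is a node of length $k+1$ that extends it and passes the check. The tail of $(s_k)$ therefore defines a branch $(\alpha',\beta)$ with $\alpha'_{\iota(k)}=\alpha_{\iota(k)}$ for all large $k$. Hence $\alpha'=\alpha$, which proves the claim.

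Let $|\cdot|$ be the norm of this program.

\medskip\noindent
\emph{Step 3: A solution gives an orbit.}
Suppose that $\trho_n(x)=d_n^\alpha$ for all $n$. Then \eqref{eq:profile} holds with $k_0=1$. By \eqref{eq:read}, the value of $\theta$ at $y_k$ is $\alpha_{\iota(k)}$. So the states $\mu_k(x)$ satisfy the hypothesis of Lemma~\ref{lem:shadow} for the maps in \eqref{eq:orbit}. It follows that $\alpha\in A$.

\medskip\noindent
\emph{Step 4: An orbit gives finite solutions.}
Now let $\alpha\in A$ and fix an orbit \eqref{eq:orbit}. Choose $v_k\in Y_{a_{k+1}}$ with $\rho_{b_k}(v_k)=1$. Call $x$ \emph{$k$-admissible} if $\trho_n(x)=d_n^\alpha$ for $n\le b_k$ and the vector $y:=L_{b_k}x/c_k$ satisfies
\begin{equation}\label{eq:admissible}
y\in Z_k,\quad \rho_{b_{k+1}}(y)=r_k,\quad
\mu_{k+1}(y)(s_{k+1})\ge0.7,\quad \rho_{b_k}(y-v_k)\le6\kappa_k.
\end{equation}
In that case $\nu_k(y)=\mathbf e_{s_k}$, and Lemma~\ref{lem:rigid} gives
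\begin{equation}\label{eq:adm2}
\rho_{a_k}\bigl(x/c_k-y-\tau w_k(y)\bigr)\le\gamma_k,\qquad \mu_k(x)(s_k)\ge0.99.
\end{equation}

We show that $u+Y_{a_{k+1}}$ contains a $k$-admissible vector whenever
\begin{equation}\label{eq:seed}
\rho_{b_{k+1}}(u)=c_{k+1},\qquad \rho_{a_{k+1}}(u)\le\tfrac32c_{k+1},\qquad
\mu_{k+1}(u)(s_{k+1})\ge0.7.
\end{equation}
Replace $u$ by $L_{a_{k+1}}u$, so that $\|u/c_k\|\le3\kappa_k<1/2$. Choose $t>0$ with $\rho_{b_k}(u/c_k+tv_k)=1$. Then $|t-1|\le3\kappa_k$. The vector $y:=L_{b_k}(u/c_k+tv_k)$ is congruent to $u/c_k$ modulo $Y_{a_{k+1}}$, and it satisfies \eqref{eq:admissible}. By Lemma~\ref{lem:rigid}, $\trho_{b_k}(c_ky)=c_k$. Lemma~\ref{lem:lift}(a) now gives a $k$-admissible vector in $c_ky+Y_{b_k}$.

Vectors satisfying \eqref{eq:seed} exist. Take $u=c_{k+1}(z+\tau w)$, where $z=L_{b_{k+1}}v_{k+1}$ and $w$ is the shortest representative of $E_{k+1}(z,\mathbf e_{s_{k+1}})$. Thus $k$-admissible vectors exist for every $k$.

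By \eqref{eq:close} and \eqref{eq:adm2}, every $(k+1)$-admissible vector $u$ also satisfies \eqref{eq:seed}. A $k$-admissible vector in $u+Y_{a_{k+1}}$ is still $(k+1)$-admissible, because $a_{k+1}=b_k+1$. So for each $k$ some vector is both $k$-admissible and $(k+1)$-admissible.

\medskip\noindent
\emph{Step 5: Convergence.}
Let $x$ and $x'$ be $k$-admissible, with associated vectors $y$ and $y'$. Then $\rho_{b_k}(y-y')\le12\kappa_k$ and $\nu_k(y)=\nu_k(y')$. By (P2), \eqref{eq:adm2} and \eqref{eq:close},
\[
\trho_{a_k}(x-x')\le\frac{3c_k\gamma_k}{1-\tau}\le4\gamma_k.
\]
Start with a $1$-admissible vector $x_1$. Given a $k$-admissible vector $x_k$, take $x'$ that is both $k$-admissible and $(k+1)$-admissible. By (P1), there is $x_{k+1}\in x'+Y_{a_k}$ with $\trho_n(x_{k+1})=d_n^\alpha$ for $n\le a_k$ and
\[
|x_{k+1}-x_k|\le2^{-k}.
\]
The remaining conditions depend only on the coset modulo $Y_{a_k}$, so $x_{k+1}$ is $(k+1)$-admissible.

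The sequence $(x_k)$ converges, and its limit $x$ satisfies $\trho_n(x)=d_n^\alpha$ for every $n$. Together with Step 3, this proves that $A=\{\alpha:d^\alpha\in\mathcal D(|\cdot|)\}$. Taking $A$ complete gives the last assertion of the theorem. \hfill$\blacksquare$

\end{document}
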